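\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EH}{\mathbf{E}_{\mathbf{H}}}
\newcommand{\PH}{\mathbf{P}_{\mathbf{H}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\Res}{Res}

\begin{document}
\title{Asymptotic expansions for the final product of multitype branching
processes with immigration in random environment}
\author{Claude}
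\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The final product accumulated during a life period of a subcritical
multitype branching process with immigration in an iid environment is known
to have a tail of order $y^{-\kappa}$. We expand the smoothed tail to every
order. We assume that one generation has all moments, that the entries of the
mean matrix and of the mean product have all negative moments, and that the
norm of the mean matrix has a density given its direction. No smoothing is
needed under a Cram\'er condition on the product, or for the point
probabilities of an aperiodic total progeny. For $\kappa<1$, under a
non-resonance condition, we compute the term of order $y^{-2\kappa}$, which
has no counterpart in the associated linear recursion. The results are applied
to busy periods of gated polling systems.
\end{abstract}

\section{Introduction}

Busy periods of polling systems with randomly changing parameters are closely
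related to the final product $\Theta$ accumulated during a life period of a
multitype branching process with immigration in random environment. In the
subcritical case Vatutin \cite{V2} proved that
\begin{equation}\label{first}
\PP(\Theta>y)\sim C_Iy^{-\kappa},\qquad y\to\infty,
\end{equation}
extending \cite{KKS} and \cite{V1}. Later work on power tails of branching
processes in random environment, such as \cite{BK,BD,Kev}, also concerns the
leading term.

We replace (\ref{first}) by a complete expansion
$\sum_\nu y^{-\nu}Q_\nu(\log y)$, where the $Q_\nu$ are polynomials and the
possible exponents are determined by the law of the mean matrix. Our
hypotheses are stronger than those of \cite{V2}: we need positive and negative
moments of all orders and a density condition on the environment. The
expansion then holds after smoothing. Under a Cram\'er or an aperiodicity
condition it holds pointwise. To our knowledge, no such expansion was known
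even for one type of particles.

For the linear recursion $X=AX+C$, the corrections to Kesten's power law
\cite{Kes} are governed by the complex roots of $\E A^w=1$; see
\cite{CLNP,Gol} for the scalar case and also \cite{BDP}. The branching process
has more exponents, because a large population may shrink to a few particles
and then grow again. For $\kappa<1$ the first new exponent is $2\kappa$.

The proof matches a solution for small populations with a solution for large
ones. This idea was used by Derrida and Hilhorst \cite{DH} for the Lyapunov
exponent of certain $2\times2$ random matrices. Their leading term was
justified in \cite{GGG}, and a diffusion analogue, whose exponents are integer
combinations of two numbers, was solved in \cite{CGG}. Our bookkeeping for the
two expansions is modelled on the polyhomogeneous functions of \cite{Mel}.

Sections \ref{Smodel} and \ref{Smain} contain the model and the results. The
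proofs occupy Sections \ref{Saux}--\ref{Sproofs}. Section \ref{Spoll} deals
with polling systems.

\section{Branching processes with immigration and final product}\label{Smodel}

Populations are row vectors, $|v|$ is the $\ell^1$-norm, and $\|A\|$ is the sum
of the entries of a nonnegative matrix. Put
$\mathbb L=\mathbb N_0^m\setminus\{0\}$,
$\mathbb K=[0,\infty)^m\setminus\{0\}$ and
$\mathbb S=\{v\in\mathbb K:|v|=1\}$.

The environment is an iid sequence
$\mathbf H_n=(F_n^{(1)},\dots,F_n^{(m)};G_{n+1})$, $n\ge0$, of tuples of
mixed generating functions
\[
F^{(i)}(f;\lambda)=\EH\big[f^{\xi_i}e^{-\lambda\varphi_i}\big],\qquad
G(f;\lambda)=\EH\big[f^{\eta}e^{-\lambda\psi}\big].
\]
Here $\EH$ is the expectation given the environment and
$f^k=\prod_jf_j^{k_j}$. A particle of type $i$ has offspring vector
$\xi_i=(\xi_{i1},\dots,\xi_{im})$ and contributes the product
$\varphi_i\ge0$. Immigration brings the particles $\eta$ and the product
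$\psi\ge0$.

\begin{definition}
The process with immigration and final product is given by $\Theta(0)=0$ and
\begin{multline*}
(V(n+1);\Theta(n+1))=(0;\Theta(n))+(\eta(n+1);\psi(n+1))\\
+\sum_{i=1}^m\sum_{k=1}^{V_i(n)}(\xi_i(n;k);\varphi_i(n;k)).
\end{multline*}
Given the environment, the pairs $(\xi_i(n;k);\varphi_i(n;k))$ and
$(\eta(n+1);\psi(n+1))$ are independent, with generating functions $F_n^{(i)}$
and $G_{n+1}$. The life period has length $\Upsilon=\min\{n\ge1:V(n)=0\}$, and
its final product is $\Theta=\Theta(\Upsilon)$.
\end{definition}

This is the model of \cite{V2}, with time and product counted from the start
of the life period. We write $\PP_v$ when $V(0)=v$, and omit the subscript for
a fixed initial state $z\in\mathbb L$.

Let $A=(a_{ij})=(\EH\xi_{ij})$ and let $C$ be the column with entries
$C^{(i)}=\EH\varphi_i$. Their values for $\mathbf H_n$ are $A_n$ and $C_n$.
Set
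\[
\Pi_n=A_0\cdots A_{n-1},\qquad \Xi=\sum_{n\ge0}\Pi_nC_n,\qquad
\varrho(x)=\lim_{n\to\infty}(\E\|\Pi_n\|^x)^{1/n}.
\]

\section{Statement of main results}\label{Smain}

The following conditions are assumed in Sections \ref{Smain}--\ref{Sproofs}.

\medskip
\textbf{Condition A1.} The variables $\xi_{ij}$, $\varphi_i$, $|\eta|$, $\psi$,
$1/a_{ij}$ and $1/C^{(i)}$ have finite moments of all orders.

\textbf{Condition A2.} For some $\kappa\in(0,\infty)$ we have
$\varrho(\kappa)=1$ and $\varrho<1$ on $(0,\kappa)$. Moreover,
$\PP_v(\Upsilon<\infty)>0$ for every $v\in\mathbb L$.

\textbf{Condition A3.} Given $A/\|A\|$, the variable $\|A\|$ has a density.
\medskip

Condition A3 holds if $A$ has a density, or if $A$ has an independent scalar
factor with a density. Note that
\begin{equation}\label{PZ}
\PH(\xi_{ij}\ge1)\ge a_{ij}^2/\EH\xi_{ij}^2 .
\end{equation}
Conditions A1--A3 and (\ref{PZ}) give the hypotheses of Kesten's theorem
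(\cite{Kes}; see \cite[Section 4.4]{BDM}) and of the main theorem of
\cite{V2}. We use these results in the following form.

\begin{theorem}[\cite{Kes,V2}]\label{Tknown}
Under A1--A3, as $y\to\infty$,
\[
\PP(v\Xi>y)\sim\ell(v)y^{-\kappa}\quad(v\in\mathbb K),\qquad
\PP_v(\Theta>y)\sim C_I(v)y^{-\kappa}\quad(v\in\mathbb L).
\]
Here $C_I(v)\in(0,\infty)$. The function $\ell$ is positive, continuous and
homogeneous of degree $\kappa$, and $\E\ell(vA)=\ell(v)$.
\end{theorem}

\begin{definition}
A number $w\in\mathbb C$ is a resonance if there is a smooth function
$H\not\equiv0$ on $\mathbb K$, homogeneous of degree $w$, such that
$\E H(vA)=H(v)$.
\end{definition}

For $m=1$ the resonances are the roots of $\E A^w=1$. By Lemma \ref{Lres}
below, every vertical strip contains finitely many resonances, and the only
ones with $0\le\re w\le\kappa$ are $0$ and $\kappa$. Let $\cZ_+$ and $\cZ_-$ be
the sets of resonances with $\re w\ge\kappa$ and $\re w\le0$, respectively. Put
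\[
\cE=\Big\{\sum_{k=1}^n(w_k-w_k'):\ n\ge0,\ w_k\in\cZ_+\cup\{1\},\
w_k'\in\cZ_-\Big\},\qquad \cX=\cZ_++\cE .
\]
Each summand $w_k-w'_k$ has real part at least $\kappa_1:=\min(1,\kappa)$.
Hence $\cX$ has finitely many points in every left half-plane.

Our main result is the following.

\begin{theorem}\label{Tmain}
Assume A1--A3. Then $M(s)=\E\Theta^s$ extends meromorphically to $\re s>0$.
Its poles lie in $\cX$, and it grows at most polynomially in vertical strips.
Define polynomials $Q_\nu$ and functions $T_N$ by
\[
y^{-\nu}Q_\nu(\log y)=-\Res_{s=\nu}\frac{M(s)}{sy^{s}},\qquad
T_N(y)=\sum_{\nu\in\cX,\ \re\nu\le N}y^{-\nu}Q_\nu(\log y).
\]
For every $N>0$ there are $k\in\mathbb N$ and $\delta>0$ such that, uniformly
in $y\ge1$ and in smooth $\chi$ supported in $[1/4,4]$,
\begin{equation}\label{smooth}
\E\chi(\Theta/y)=-\int\chi(x/y)T_N'(x)\,dx
+O\big(\|\chi\|_{C^k}y^{-N-\delta}\big).
\end{equation}
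Moreover, $\PP(\Theta>y)=C_I(z)y^{-\kappa}+O(y^{-\kappa-\delta'})$ for some
$\delta'>0$.
\end{theorem}

As with Edgeworth expansions, removing the smoothing requires a condition on
the lattice structure. Below, $D^*\ge1$ is a function of $\mathbf H_0$ with
finite moments of all orders, and $i$ ranges over all types.

\medskip
\textbf{Condition B1.}
$\sup_{|t|\ge1}\big|\EH[e^{\ii t\varphi_i};\xi_i=0]\big|
\le\PH(\xi_i=0)-1/D^*$.

\textbf{Condition B2.} $\varphi_i\equiv1$, $\psi\equiv0$, and both
$\PH(\xi_i=0)$ and $\PH(|\xi_i|=1)$ are at least $1/D^*$.
\medskip

Condition B1 is Cram\'er's condition for the product of a childless particle.
Under B2, $\Theta$ is the total progeny. Given A1, the inequalities in B2 hold
for Poisson offspring and for the geometric offspring of \cite{KKS}.

\begin{theorem}\label{Tpoint}
Assume A1--A3 and let $N>0$. Under B1,
\[
\PP(\Theta>y)=T_N(y)+o(y^{-N}),\qquad y\to\infty .
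\]
Under B2, $\PP(\Theta=n)=-T_N'(n)+o(n^{-N-1})$ as $n\to\infty$.
\end{theorem}

If $\kappa<1$, the points of $\cX$ with $\re\nu\le2\kappa$ are resonances and
the point $2\kappa$.

\begin{theorem}\label{Tsecond}
Assume A1--A3 with $\kappa<1$, and suppose that $2\kappa$ is not a resonance
(this always holds for $m=1$). Then the finite limit
$\gamma=\lim_{|v|\to\infty}(C_I(v)-\ell(v))$ exists, and
\[
Q_{2\kappa}=-\gamma\,C_I(z)\,\frac{\Gamma(1-\kappa)^2}{\Gamma(1-2\kappa)} .
\]
If $\eta\equiv0$, then $\gamma<0$, so that $Q_{2\kappa}\ne0$ unless
$\kappa=1/2$.
\end{theorem}

The proof also shows that the continuation of $\E(v\Xi)^s$ is regular at
$2\kappa$. Thus this term is lost when $\Theta$ is approximated by a linear
functional of $\Xi$.

\section{Auxiliary results}\label{Saux}

The letters $K$ and $c$ denote positive constants that may vary. A quantity is
\emph{negligible} if it decreases faster than any power of the large variable.
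The variable
$D=\|A\|+|C|+\sum1/a_{ij}+\sum1/C^{(i)}$ has all moments, and
\begin{equation}\label{D}
|v|/D\le\min(|vA|,vC),\qquad |vA|+vC\le D|v| .
\end{equation}
Let $D_n$ be its value for $\mathbf H_n$. For $n\ge1$, any two entries in the
same column of $\Pi_n$, or of $\sum_{k<n}\Pi_kC_k$, differ by a factor of at
most $D_0^2$.

A state is a pair $(v,\theta)$, where $\theta\ge0$ is the accumulated product.
We always write $R=|v|+\theta$. Define
\begin{gather*}
\cT f(v,\theta)=\E_v[f(V(1),\theta+\Theta(1));V(1)\ne0],\qquad
\cG=\sum_{n\ge0}\cT^n,\\
\cL f(v,\theta)=\E f(vA,\theta+vC),\qquad \cP f(v)=\E f(vA).
\end{gather*}
The operators $\cT$ and $\cG$ also act on functions of $v\in\mathbb L$ alone.

\begin{lemma}\label{Lmom}
If $0<\beta<\kappa_1$, then $\sup_n\E_v|V(n)|^\beta<\infty$,
$\cT^n|v|^\beta\le Ke^{-cn}|v|^\beta$, $\E_v\Theta^\beta<\infty$ and
$\cG R^\beta<\infty$.
\end{lemma}

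\textbf{Proof}. Jensen's inequality given the environment and subadditivity
yield
\[
\E_v|V(n)|^\beta\le|v|^\beta\E\|\Pi_n\|^\beta+K .
\]
By Fatou's lemma some state is visited infinitely often, so $\Upsilon<\infty$
a.s.\ by A2. The same bound with a larger $\beta$ gives uniform integrability.
Hence $\cT^n|v|^\beta\to0$ for each $v$. Using this for finitely many $v$ and
the displayed bound for the others, we find $n$ such that
$\cT^n|v|^\beta\le|v|^\beta/2$ on $\mathbb L$. This gives the second assertion,
and an exponential tail for $\Upsilon$. Since
$\E_v\Theta(1)^\beta\le K|v|^\beta$, subadditivity shows that
$\Theta+\sum_{n<\Upsilon}|V(n)|$ has all moments of order less than
$\kappa_1$. H\"older's inequality completes the proof.

\medskip
Under $\PP_v$ put $W=(V(1),\Theta(1))$ and $\overline W=(vA,vC)$. Given the
environment, the mean of $W-\overline W$ does not depend on $v$, and its higher
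cumulants are affine in $v$. Therefore, for a multi-index $\alpha$,
\[
\frac1{\alpha!}\EH(W-\overline W)^\alpha
=\sum_{|\alpha|/2\le i\le|\alpha|}m_{\alpha,i}(v),
\]
where $m_{\alpha,i}$ is a homogeneous polynomial of degree $|\alpha|-i$ whose
coefficients have all moments. For $v\in\mathbb K$ and a function
$\Psi(u,\pi)$ on $\mathbb K\times[0,\infty)$ set
\[
\cL_i\Psi(v)=\sum_{i\le|\alpha|\le2i}
\E[m_{\alpha,i}(v)\partial^\alpha\Psi(vA,vC)],\qquad
\Lambda=\max\Big(\frac{|v|}{|u|},\frac{|u|+\pi}{|v|}\Big).
\]
In particular, $\cL_0\Psi(v)=\E\Psi(vA,vC)$.

\begin{lemma}\label{Ltaylor}
Let $v\in\mathbb L$, $J\in\mathbb N_0$ and $n\ge0$. If
$|\partial^\alpha\Psi|\le\Lambda^n|v|^{-|\alpha|}$ for $|\alpha|\le2J$, then
\[
\Big|\E_v[\Psi(W);V(1)\ne0]-\sum_{i<J}\cL_i\Psi(v)\Big|\le K(J,n)|v|^{-J}.
\]
The probability that the $v$ initial particles have no children is negligible.
\end{lemma}

\textbf{Proof}. We have $\E_v|W-\overline W|^k\le K|v|^{k/2}$ for every $k$.
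Thus the event $|W-\overline W|>|v|/(2D)$ has negligible probability. Since
$\Lambda(W)\le|v|+|W|$ when $V(1)\neq0$, and $\Lambda(\overline W)\le D$, this
event contributes negligibly to the expectations of $\Psi(W)$ and of its Taylor
polynomial at $\overline W$. On the complement, $\Lambda\le2D$ on the segment
from $\overline W$ to $W$. So the Taylor remainder of order $2J$ has
expectation $O(|v|^{-J})$. The expectation of the Taylor polynomial is
$\sum_{i<J}\cL_i\Psi(v)+O(|v|^{-J})$. The last assertion follows from
(\ref{D}) and the same deviation bound for the process without immigration.
This proves the lemma.

\medskip
Let $\cH_w$ be the linear span of the functions
$|v|^w(\log|v|)^j\omega(v/|v|)$, where $j\in\mathbb N_0$ and
$\omega\in C^\infty(\mathbb S)$. Let $\cP_w$ be the restriction of $\cP$ to
functions homogeneous of degree $w$, which we identify with functions on
$\mathbb S$.

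\begin{lemma}\label{Lres}
In every vertical strip and for all large $k$, $(I-\cP_w)^{-1}$ is a
meromorphic family of operators on $C^k(\mathbb S)$. It has finitely many
poles, principal parts of finite rank, and polynomial growth. Its poles are the
resonances. The resonances with $0\le\re w\le\kappa$ are $0$ and $\kappa$. If
$H\in\cH_0$ and $\cP H=H$, then $H$ is constant.
\end{lemma}

\textbf{Proof}. Positive matrices contract $\mathbb S$: there is $\tau(A)<1$
such that the image of the map $v\mapsto v\Pi_n/|v\Pi_n|$ has diameter at most
$K\prod_{j<n}\tau(A_j)$, see \cite[Lemma 4.1]{BDGM}. The derivative of this map
on $\mathbb S$ is at most $KD_0^2$ times that diameter. Hence
\[
\|\cP_w^n\omega\|_{C^k}\le K\big(\E D^{|\re w|}\tau(A)^k\big)^{n-1}
\|\omega\|_{C^k}+K_{n,w}\|\omega\|_{C^{k-1}} .
\]
The embedding $C^k\subset C^{k-1}$ is compact. By Hennion's theorem \cite{Hen},
the essential spectral radius of $\cP_w$ is then at most
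$\E D^{|\re w|}\tau(A)^k$. For large $k$ this is less than $1$ in the strip. So
$I-\cP_w$ is a holomorphic Fredholm family of index zero.

Put $\hat A=A/\|A\|$ and $\phi(w)=\E[\|A\|^w\mid\hat A]$. For $H$ homogeneous
of degree $w$,
\[
\cP H(v)=\E[\phi(w)H(v\hat A)] .
\]
Consider the norm
$\max_{|\alpha|\le k}\sup_{\mathbb S}|\partial^\alpha H|$, with derivatives
taken in $\mathbb R^m$. It differs from the $C^k(\mathbb S)$-norm by a factor
of at most $K(1+|w|)^k$. In this norm $\|\cP_w\|\le K\E[|\phi(w)|D^K]$. By A3,
the Riemann--Lebesgue lemma and dominated convergence, the right side tends to
zero as $|\im w|\to\infty$, uniformly in the strip. The analytic Fredholm
theorem now gives the assertions on the inverse. The inverses for different $k$
agree by analytic continuation, and $C^\infty$ is dense in $C^k$. So the
finite-dimensional ranges of the principal parts consist of smooth functions,
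and the poles are exactly the resonances.

For $0<\re w<\kappa$ the spectral radius of $\cP_w$ on $C(\mathbb S)$ is at
most $\varrho(\re w)<1$. Next let $\re w$ be $0$ or $\kappa$, let $\im w\ne0$,
and let $e$ be $1$ or $\ell$, respectively. By A3, $|\phi(w)|<\phi(\re w)$ a.s.
If $|H|\le e$, then $|\cP H|<\cP e=e$ on the compact set $\mathbb S$. Hence $w$
is not a resonance. Clearly $0$ is a resonance. If $\kappa$ were not, some $H$
of degree $\kappa$ would satisfy $H-\cP H=|v|^\kappa$. Then
$H-\cP^nH\ge cn\ell$, although $|\cP^nH|\le K\ell$.

Finally, let $H=\sum_{j\le J}\omega_j(\log|v|)^j$ be $\cP$-invariant, with
$\omega_J\not\equiv0$. The operator $v\cdot\nabla$ commutes with $\cP$. Thus
$\omega_J$ is invariant, and it is constant by contraction. If $J\ge1$, then
$J\omega_J\log|v|+\omega_{J-1}$ is also invariant. This makes $\E\log|v\Pi_n|$
bounded, contrary to A2. This proves the lemma.

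\medskip
Let $S_0^t$ be the class of smooth functions on $\mathbb K\cap\{|v|\le1\}$ such
that $|\partial^\alpha f(v)|\le K_\alpha|v|^{t-|\alpha|}$ for all $\alpha$.
Define $S_\infty^t$ in the same way on $\mathbb K\cap\{|v|\ge1\}$.

\begin{lemma}\label{Lrenew}
(a) The operator $I-\cP$ maps $\cH_w$ onto itself.

(b) Let $f$ be smooth on $\mathbb K$, vanish for large $|v|$, and belong to
$S_0^{t_0}$. Suppose that $(I-\cP)f-\sum_kH_k\in S_0^{t_1}$ for finitely many
$H_k\in\cH_{w_k}$, and let $t<t_1$. Then, modulo $S_0^t$, $f$ is a finite sum
of elements of spaces $\cH_w$, where $w$ is one of the $w_k$ or a resonance
with $\re w\ge t_0$. This decomposition is linear and continuous in the data.
If the $H_k$ range over a finite-dimensional space, so do the terms of the sum.

(c) The same holds for $f$ vanishing near $0$, with $S_\infty$ in place of
$S_0$ and the inequalities reversed.
\end{lemma}

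\textbf{Proof}. (a) A preimage of $|v|^{w}(\log|v|)^j\omega$ is
$j!\Res_{x=w}(x-w)^{-j-1}|v|^x(I-\cP_x)^{-1}\omega$.

(b) For $\re w<t_0$ put $\hat f_w(v)=\int_0^\infty f(rv)r^{-w-1}dr$, which is
homogeneous of degree $w$. By (\ref{D}), $g=(I-\cP)f$ and its derivatives are
negligible at infinity. Hence $\hat g_w$ continues to $\re w<t_1$, with poles
only at the $w_k$ and principal parts determined by the $H_k$. Integration by
parts shows that it decays faster than any power of $|\im w|$ in every
$C^k(\mathbb S)$. Since $(I-\cP_w)\hat f_w=\hat g_w$, Mellin inversion gives
\[
f(v)=\frac1{2\pi\ii}\int(I-\cP_w)^{-1}\hat g_w(v)\,dw
\]
along a vertical line to the left of $t_0$. By Lemma \ref{Lres} we may move it
to a pole-free line $\re w=t'\in[t,t_1)$. The residues are the asserted terms,
and the new integral belongs to $S_0^{t'}$. The principal parts of the inverse
have finite rank, which gives the last claim. For (c) the line is moved to the
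left. This proves the lemma.

\section{The accumulated product on two scales}\label{Sscales}

We shall solve equations $(I-\cT)g=f$ approximately. When $|v|$ is much smaller
than $R$, we may freeze $R$. When $|v|$ is large, we may replace $\cT$ by
$\cL$. The next two lemmas treat these two model equations.

An \emph{inner profile} is a function on $\mathbb L$ that has, as
$|v|\to\infty$, an asymptotic series $\sum_kH_k$ with $H_k\in\cH_{w_k}$ and
$\re w_k\to-\infty$. The series may be finite or empty, and then the remainder
is negligible. We call the $w_k$ the \emph{exponents} of the profile.

\begin{lemma}\label{Linner}
Let $f$ be an inner profile whose exponents have real parts less than
$\kappa_1$. Then $\cG f$ is an inner profile. Its exponents have the form
$w-k$, where $k\in\mathbb N_0$ and $w$ is an exponent of $f$ or belongs to
$\cZ_-$. If all exponents of $f$ have negative real parts, then $\cG f$ equals
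a constant plus $O(|v|^{-\varepsilon})$ for some $\varepsilon>0$.
\end{lemma}

\textbf{Proof}. Choose $\beta\in(0,\kappa_1)$ above the real parts of all
exponents of $f$. The operator $\cL_i$ maps $\cH_w$ into $\cH_{w-i}$. By Lemma
\ref{Lrenew}(a), the equation $(I-\sum_{i\ge0}\cL_i)H=f$ can therefore be
solved recursively by a formal series. By Borel's lemma this is the asymptotic
series of a smooth function $H^*$. Put $h=\cG f-H^*$ on $\mathbb L$, and
$h(0)=0$. Lemmas \ref{Lmom} and \ref{Ltaylor} show that $h=O(|v|^\beta)$ and
that
\[
r(v)=h(v)-\E_vh(V(1)),\qquad v\in\mathbb N_0^m,
\]
is negligible.

We claim that $h$ differs negligibly from some $h_1\in S_\infty^\beta$. The
descendants of the initial particles die out. By uniform integrability,
$\E_vh(V(n))-\E_0h(V(n))\to0$. Hence
\begin{equation}\label{pot}
h(v)=\sum_{n\ge0}\sum_{k\in\mathbb N_0^m}r(k)
\big[\PP_v(V(n)=k)-\PP_0(V(n)=k)\big].
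\end{equation}
Fix $n$ and the environment. Let $f_i(\zeta)$ be the generating function of the
descendants at time $n$ of one initial particle of type $i$, and let $g(\zeta)$
be that of $V(n)$ when $V(0)=0$. The bracket in (\ref{pot}) is the expectation
of the mean value of
\begin{equation}\label{cauchy}
\Big(\prod_if_i(\zeta)^{v_i}-1\Big)g(\zeta)\zeta^{-k}
\end{equation}
over the torus $|\zeta_j|=1-1/(|k|+2)$. On this torus
$|g(\zeta)\zeta^{-k}|\le e$.

Put $p_i=1-f_i(0)$ and $p=\max_ip_i\le\|\Pi_n\|$. Conditioning on the first
generation and using (\ref{PZ}), we get $p_i\ge p/D'$, where
$D'=1+\|A\|\max_{i,j}a_{ij}^{-2}\EH\xi_{ij}^2$ depends on $\mathbf H_0$ and has
all moments. With $D''=D'(|k|+2)$, we have on the torus
\[
|1-f_i(\zeta)|\le2p,\qquad |f_i(\zeta)|\le1-p/D''.
\]
If $p\le1/4$, then $|\log f_i|\le4p$, so (\ref{cauchy}) is defined for all
$v\in\mathbb K$. Its derivative of order $\alpha$ in $v$, including
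$\alpha=0$, is at most $K(D''/|v|)^{|\alpha|}(p|v|)^\beta$. If $p>1/4$, the
product in (\ref{cauchy}) is at most $K_j(D''/|v|)^jp^\beta$ for every $j$, and
the term $-1$ does not depend on $v$. Since
$\E[(D')^jp^\beta]\le K_je^{-cn}$ and $r$ is negligible, these bounds can be
summed in (\ref{pot}). This proves the claim. We may take $h_1=0$ near the
origin.

By Lemma \ref{Ltaylor}, the function $h_1-\sum_{i<J}\cL_ih_1\in S_\infty^\beta$
is $O(|v|^{\beta-J})$ on $\mathbb L$. Polynomial interpolation of high degree
at neighbouring lattice points extends this bound to all large
$v\in\mathbb K$. The interpolation inequalities for derivatives on dyadic
shells then give
\[
(I-\cP)h_1-\sum_{1\le i<J}\cL_ih_1\in S_\infty^{1-J}\qquad\text{for every }J.
\]
Suppose that $h_1$ has been expanded modulo $S^t_\infty$. Since $\cL_i$ lowers
orders by $i$, this relation expands $(I-\cP)h_1$ modulo $S^{t-1}_\infty$.
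Lemma \ref{Lrenew}(c) then expands $h_1$ modulo $S^{t-1/2}_\infty$. Starting
from $t=\beta$, we obtain a complete series with exponents in
$\cZ_--\mathbb N_0$. Its part in $\cH_0$ is $\cP$-invariant, because
$(I-\cP)h_1\to0$ at infinity. By Lemma \ref{Lres} this part is constant. This
proves the lemma.

\medskip
Fix $N$ and let $s$ range over the strip $0<\sigma:=\re s<N$. A family of
numbers or functions indexed by $s$ is \emph{tame} in a given class if, after
multiplication by a polynomial in $s$ with zeros in $\cX$, it is holomorphic in
$s$ and each constant in the bounds defining the class grows at most
polynomially in $|s|$. All coefficients $c(s)$ and all bounds involving $s$
below are understood to be tame.

An \emph{outer profile} is a family $\Phi=\Phi_s$ of functions on
$\mathbb K\cap\{|x|\le1\}$ with a series $\sum_kc_k(s)H_k$ such that, for every
$t$, the difference $\Phi-\sum_{\re w_k\le t}c_kH_k$ is tame in $S_0^t$. Here
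$H_k\in\cH_{w_k}$ does not depend on $s$, and the exponents satisfy
$\re w_k\to+\infty$. We call
\[
R^{s-a}(\log R)^j\Phi(v/R)\qquad\text{and}\qquad c(s)R^{s-b}(\log R)^jh(v),
\]
where $h$ is an inner profile, an \emph{outer term} of index $a$ and an
\emph{inner term} of index $b$.

\begin{lemma}\label{Louter}
Let $f$ be an outer term of index $a\in\cE$ whose exponents have positive real
parts. Then $(I-\cL)g=f$ for some finite sum $g$ of outer terms of index $a$.
Their exponents have the form $w+k$, where $k\in\mathbb N_0$ and $w$ is an
exponent of $f$ or belongs to $\cZ_+$. New poles occur only in
$a+\cZ_++\mathbb N_0$. If $j=0$ and $\re(s-a)<\kappa_1$, then
$g=\sum_n\cL^nf$.
\end{lemma}

\textbf{Proof}. First let $j=0$, and put $d=s-a$. Choose
$\beta\in(0,\kappa_1)$ with $\Phi\in S_0^\beta$. For a function homogeneous of
degree $d$, this means that
\begin{equation}\label{symb}
|\partial_v^\alpha\partial_\theta^kf|\le K|v|^{\beta-|\alpha|}R^{\re d-\beta-k}
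\qquad\text{for all }\alpha,k.
\end{equation}
We construct a homogeneous solution satisfying (\ref{symb}).

Let $\re d<\kappa_1$, and let $R_n$ be the value of $R$ at
$(v\Pi_n,\theta+v\sum_{i<n}\Pi_iC_i)$. By the remark after (\ref{D}),
\[
|\partial_v^\alpha\partial_\theta^k\cL^nf|\le K|v|^{-|\alpha|}
\E\big[D_0^{2|\alpha|}|v\Pi_n|^\beta R_n^{\re d-\beta-k}\big].
\]
We have $R/D_0\le R_n\le R(1+\|\Pi_n\|+|\Xi|)$. By H\"older's inequality,
$\cL^nf$ satisfies (\ref{symb}) with an extra factor $e^{-cn}$. Thus
$\sum_n\cL^nf$ is the unique solution with the bounds (\ref{symb}).

Now let $\re d>\beta$, and suppose that the solution has been constructed in
degree $d-1$. Let $g_1$ be the solution with right side $\partial_\theta f$,
and put $g_0=\int_0^\theta g_1(v,t)dt$. Since $\partial_\theta$ commutes with
$\cL$, the function $H=f-(I-\cL)g_0$ depends on $v$ only. It is smooth and
homogeneous of degree $d$. Therefore
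\[
g=g_0+(I-\cP_d)^{-1}H
\]
is a solution. Both summands satisfy (\ref{symb}), because $\re d>\beta$. By
uniqueness, the two constructions agree for $\beta<\re d<\kappa_1$. Induction
and Lemma \ref{Lres} give a tame solution $g=R^d\tilde\Phi(v/R)$ with the
stated poles.

It remains to expand $\tilde\Phi\in S_0^\beta$. Put $\Delta=|xA|+xC-|x|$, so
that $|\Delta|\le D|x|$ and $1/D\le1+\Delta\le D$. Let $\chi$ be a smooth
cutoff, equal to $1$ near $0$ and supported in $|x|<1$. The equation for $g$
reads
\begin{multline*}
(I-\cP)(\chi\tilde\Phi)=\Phi-(1-\chi)\tilde\Phi\\
+\E\Big[(1+\Delta)^d\tilde\Phi\Big(\frac{xA}{1+\Delta}\Big)
-(\chi\tilde\Phi)(xA)\Big].
\end{multline*}
In the expectation and in all its derivatives, the event $D|x|>c$ contributes
$O(|x|^n)$ for every $n$. On the complement, apply Taylor's formula in
$\Delta$. It shows that the expectation, as an operator on $\tilde\Phi$, maps
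$S_0^t$ into $S_0^{t+1}$. It also maps an element of $\cH_w$ to an outer
profile with exponents $w+1,w+2,\dots$. By Lemma \ref{Lrenew}(b), an expansion
of $\tilde\Phi$ modulo $S_0^t$ therefore yields one modulo $S_0^{t+1/2}$.
Linearity and continuity preserve tameness and introduce no poles. This gives
the required series.

Finally, let $j\ge1$, and let $g$ be the solution for the same profile with
$j=0$. Then $(I-\cL)((\log R)^jg)-(\log R)^j(I-\cL)g$ is a sum of outer terms
with smaller powers of $\log R$. Their exponents are those of $g$ increased by
positive integers. Induction on $j$ proves the lemma.

\medskip
For $H\in\cH_w$, the function $c(s)R^{s-b}(\log R)^jH(v)$ is an inner term of
index $b$. It is also a sum of outer terms of index $a=b-w$. We call it a
\emph{monomial} with indices $(a,b)$. The series of any inner or outer term
consists of monomials, so finitely many of them can be moved from terms of one
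kind to terms of the other. Put $\cF=\cE+(\cZ_+\cup\{1\})$. Both $\cE$ and
$\cF$ are stable under adding $1$, and
\begin{equation}\label{index}
\cE+\cZ_+\subset\cF,\qquad\cF-\cZ_-\subset\cE .
\end{equation}
Let $\cA(p,q)$ consist of the functions on $\mathbb L\times[0,\infty)$ that
equal, up to $O(R^{\sigma-N})$, a finite sum of inner and outer terms with the
following property. All indices $a$ and $b$, of the terms and of their
monomials, satisfy
\[
a\in\cE,\quad\re a>p,\qquad b\in\cF,\quad\re b>q .
\]
Since $1\le|v|\le R$, each such term is
\begin{equation}\label{size}
O\big(R^\sigma|v|^{-p}(|v|/R)^q\big).
\end{equation}

\begin{lemma}\label{Lconv}
(a) If $g$ is an outer term allowed in $\cA(p,q)$, then
$(\cT-\cL)g\in\cA(p+1,q)$.

(b) If $g=R^{s-b}(\log R)^jh$ is an inner term allowed in $\cA(p,q)$, then
$\cT g-R^{s-b}(\log R)^j\cT h\in\cA(p,q+1)$.

(c) The function $f_s(v,\theta)=\E_v(\theta+|W|)^s-R^s$ belongs to $\cA(p,q)$
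for all $p<0$ and $q<1$.
\end{lemma}

\textbf{Proof}. At the point $(u,\theta+\pi)$ the value of $R$ is $R+\Delta$,
where now $\Delta=|u|+\pi-|v|$. We have $|\Delta|\le\Lambda|v|$ and
$R/\Lambda\le R+\Delta\le\Lambda R$. For an inner profile $h$, Lemma
\ref{Ltaylor} shows that
\begin{equation}\label{hk}
\E_v[h(V(1))\Delta(W)^k;V(1)\ne0]
\end{equation}
is an inner profile. A summand $H\in\cH_w$ of the series of $h$ contributes
$\cL_i(H\Delta^k)\in\cH_{w+k-i}$, $i\ge0$. The remainder of $h$ is handled by
the case $J=0$ of that lemma.

(a) Expand the profile of $g$, and then expand the powers and logarithms of
$R+\Delta$ by Taylor's formula at $R$. For any $n$ this gives
\begin{equation}\label{split}
g(u,\theta+\pi)=\sum c(s)R^{s-b}(\log R)^{l}H(u)\Delta^k+\Psi_n .
\end{equation}
The sum is finite, $H\in\cH_w$ for an exponent $w$ of $g$, $b=a+w+k$ and
$\re b\le n$. The remainder $\Psi_n$ is a polynomial in $\log R$. Its
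coefficients are homogeneous of degree $s-a$ in $(v,\theta,u,\pi)$ and are
bounded by
\[
K\Lambda^KR^{\sigma-n}|v|^{n-\re a}.
\]
A derivative in $v$, $u$ or $\pi$ multiplies this bound by $K\Lambda^K/|v|$,
and a derivative in $\theta$ by $K\Lambda^K/R$.

Take $n=N+1$ and average (\ref{split}) at $(u,\pi)=W$ over $\{V(1)\neq0\}$. By
(\ref{hk}), the sum gives inner terms whose monomials have indices $(a+i,b)$.
By Lemma \ref{Ltaylor} with $J\ge\max(1,n-\re a)$, the remainder gives
$\sum_{i<J}\cL_i\Psi_n+O(R^{\sigma-N})$. Formula (\ref{split}) with arbitrarily
large $n$ shows that $\cL_i\Psi_{N+1}$ is a sum of outer terms of index $a+i$,
again with monomials of indices $(a+i,a+w+k)$. Subtracting $\cL g$ removes
exactly the contributions with $i=0$.

(b) Expand
\[
h(u)\big[(R+\Delta)^{s-b}\log^j(R+\Delta)-R^{s-b}\log^jR\big]
\]
in powers $\Delta^k$, $1\le k<n$, where $n\ge1$ and $\re b+n>N$. By
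(\ref{hk}), these powers give inner terms of index $b+k$, with monomials of
indices $(b-w+i,b+k)$. In the Taylor remainder replace $h$ by a partial sum of
its series with error $O(|u|^{-n})$. This costs $O(R^{\sigma-N})$. Each of the
resulting finitely many functions is treated like $\Psi_n$ in (a), with
$a=b-w$. It gives outer terms whose monomials have indices $(b-w+i,b+k)$,
$k\ge n$.

(c) The computation in (b), with $h=1$ and $b=j=0$, shows that
$\cT R^s-R^s\cT1$ has indices $a\in\mathbb N_0$ and $b\in\mathbb N$. The rest
of $f_s$ is $d_s-R^s\PP_v(V(1)=0)$, where
\begin{equation}\label{ds}
\begin{split}
d_s(v,\theta)&:=\E_v[(\theta+\Theta(1))^s;V(1)=0]\\
&=\sum_{k<n}\binom skR^{s-k}\E_v[\Delta(W)^k;V(1)=0]+O(R^{\sigma-n}).
\end{split}
\end{equation}
Here we used that the remainder of order $n$ in the binomial series of
$(1+x)^s$ is $O(|x|^n+|x|^{n+\sigma})$ for $x\ge-1$, and that $\PP_v(V(1)=0)$
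is negligible. The expectations in the sum are negligible, so they are inner
profiles. This proves the lemma.

\section{Proofs of Theorems \ref{Tmain}--\ref{Tsecond}}\label{Sproofs}

\textbf{Proof of Theorem \ref{Tmain}}. Put $\varepsilon=\kappa_1/4$. We show
that a function in $\cA(p,p+3\varepsilon)$ can be moved into
$\cA(p+\varepsilon,p+4\varepsilon)$ by subtracting $(I-\cT)g$, where $g$ is a
finite sum of terms allowed in $\cA(p,p+3\varepsilon)$.

First move all monomials with $\re a\le p+\varepsilon$ out of the inner terms.
The exponents of the outer terms with $\re a\le p+\varepsilon$ have real parts
greater than $2\varepsilon$, so Lemma \ref{Louter} applies to these terms. The
solutions are allowed in $\cA(p,p+3\varepsilon)$, by (\ref{index}) and because
$\kappa>3\varepsilon$. Subtract their images under $I-\cT$. By Lemma
\ref{Lconv}(a), the result lies in $\cA(p+\varepsilon,p+3\varepsilon)$.

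Next move all monomials with $\re b\le p+4\varepsilon$ out of the outer terms.
The exponents of an inner term $c(s)R^{s-b}(\log R)^jh$ with
$\re b\le p+4\varepsilon$ have real parts less than $3\varepsilon$. By Lemma
\ref{Linner} and (\ref{index}), the term $c(s)R^{s-b}(\log R)^j\cG h$ is
allowed in $\cA(p+\varepsilon,p+3\varepsilon)$. Subtract the images of these
terms under $I-\cT$. By Lemma \ref{Lconv}(b), the result lies in
$\cA(p+\varepsilon,p+4\varepsilon)$.

Start from $f_s\in\cA(-\varepsilon,2\varepsilon)$ and repeat until $p\ge N$. By
(\ref{size}) we get tame functions $g_s$ and $r_s$ such that
\[
f_s=(I-\cT)g_s+r_s,\qquad g_s=O(R^{\sigma-2\varepsilon}|v|^{3\varepsilon}),
\qquad r_s=O(R^{\sigma-N}).
\]
For $0<\sigma<2\varepsilon$, sum the increments of $(|V(n)|+\Theta(n))^s$ over
the life period. Lemma \ref{Lmom} justifies taking expectations and gives
\[
M(s)=|z|^s+\cG f_s(z,0)=|z|^s+g_s(z,0)+\cG r_s(z,0).
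\]
Since $\cG1<\infty$, the right side is tame in the whole strip $0<\sigma<N$.
As $N$ is arbitrary, this proves the assertions about $M$.

For small $c>0$, Mellin inversion gives
\[
\E\chi(\Theta/y)=\frac1{2\pi\ii}\int_{\re s=c}M(s)y^{-s}
\int_0^\infty\chi(x)x^{-s-1}dx\,ds .
\]
The inner integral is $O(\|\chi\|_{C^k}(1+|s|)^{-k})$. Moving the line to
$\re s=N+\delta$, with $\delta$ small, yields (\ref{smooth}).

Finally, take $N=\kappa$ in (\ref{smooth}). Approximate the indicator of
$(1,2]$ from above and below by smooth functions with transition intervals of
length $y^{-\delta/(k+1)}$. Summing over $y,2y,4y,\dots$ gives
\[
\PP(\Theta>y)=y^{-\kappa}Q_\kappa(\log y)+O(y^{-\kappa-\delta'}).
\]
By Theorem \ref{Tknown}, $Q_\kappa=C_I(z)$. This proves the theorem.

\medskip
\textbf{Proof of Theorem \ref{Tpoint}}. Let $y$ be large and put
$L=\lfloor y^\varepsilon\rfloor$, where $\varepsilon>0$ is small and will be
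chosen in terms of $N$.

\emph{Truncation.} Replace $(\xi_i;\varphi_i)$ by $(0;1)$ when
$|\xi_i|+\varphi_i>L$, and $(\eta;\psi)$ by $(0;0)$ when $|\eta|+\psi>L$. Call
the environment good if, for all $n\le L$, the truncated laws satisfy the
assumed condition B1 or B2 with $D^*=L$, and $\PH(\xi_{ij}\ge1)\ge1/L$. By A1
and (\ref{PZ}), it is good except with negligible probability.

Let $\mu_y$ be the law of the final product of the truncated process,
restricted to the event that the environment is good and $\Upsilon\le L$. By
Lemma \ref{Lmom}, $\PP(\Upsilon>L)$ is negligible and
$\PP(\max_{n<\Upsilon}|V(n)|>y^j)=O(y^{-\beta j})$ for every $j$. A union bound
over at most $Ly^j$ particles and $L$ immigration steps shows that $\mu_y$ is
at negligible total variation distance from the law of $\Theta$.

\emph{An invariant set.} Fix a good environment. Let $t>0$, with $t\le\pi$
under B2, and let $|\lambda-\ii t|\le L^{-60}\min(t,1)$. We find a set
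$\cD\subset\{|f|\le\exp(L^{-10})\}$, containing $0$, such that every truncated
$F_n^{(i)}(\cdot;\lambda)$ maps $\cD^m$ into $\cD$. We use the disc
$\mathcal O=\{|f-1/L|\le1-1/L\}$, on which
\begin{equation}\label{horo}
1-|f|^2\ge|1-f|^2/L .
\end{equation}

Suppose first that $t\le L^{-11}$. Then $\lambda$ lies in the half-plane
$\Sigma=\{\re u+L^{-8}\im u\ge0\}$. Put
\[
\cD=\{|f|\le1-L^{-6}\}\cup\{e^{-u}:u\in\Sigma,\ |u|\le L^{-2}\}.
\]
For $f\in\cD^m$ let $Z=f^{\xi_i}e^{-\lambda\varphi_i}$ and $f'=\EH Z$. We have
$|Z|\le1+O(L^{-9})$, and $Z=1+O(L^{-9})$ on $\{\xi_i=0\}$. So $f'$ is within
$O(L^{-9})$ of $\mathcal O$. If $|1-f'|\ge L^{-2}/2$, then (\ref{horo}) gives
$|f'|\le1-cL^{-5}$, and $f'\in\cD$. Otherwise $f'=e^{-u'}$ with
$|u'|\le L^{-2}$, and we must check that $u'\in\Sigma$.

If $|f_j|\le1-L^{-6}$ for some $j$, then $\PH(\xi_{ij}\ge1)\ge1/L$ gives
$|f'|\le1-L^{-7}/2$, which suffices. If not, then $Z=e^{-X}$ with
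$X\in\Sigma$ and $|X|\le1/L$. Thus $Z$ lies in
\[
\{re^{\ii\vartheta}:\ |\vartheta|\le1,\ 0\le r\le\exp(-L^{-8}\vartheta)\}.
\]
This sector of a logarithmic spiral is convex. Hence it contains $f'$, and
$u'\in\Sigma$.

Suppose next that $t>L^{-11}$ and B1 holds. Every characteristic function
satisfies $1-|\phi(2t)|^2\le4(1-|\phi(t)|^2)$. Together with B1, this gives
\[
|F^{(i)}(f;\ii t)|\le1-\min(t^2,1)/(8L)
\]
on the closed unit polydisc. Passing from $\ii t$ to $\lambda$ costs
$O(L^{-59})$. So we may take the closed unit disc for $\cD$.

Suppose finally that $L^{-11}<t\le\pi$ and B2 holds. Then
$F^{(i)}(f;\lambda)=e^{-\lambda}F^{(i)}(f;0)$. Take
$\cD=\{|f|\le1,\ |1-f|\ge L^{-24}\}$. For $f\in\cD^m$, the average
$F^{(i)}(f;0)$ gives weight at least $1/(mL)$ both to $1$ and to some $f_j$. So
its modulus is at most $1-cL^{-49}$. It also lies in $\mathcal O$, whose
distance from $e^{\ii t}$ is at least $(1-\cos t)/L\ge cL^{-23}$. Hence
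$F^{(i)}(f;\lambda)\in\cD$.

\emph{The characteristic function.} For $0\le j\le n\le L$ we have
\[
\EH\big[e^{-\lambda(\Theta(n)-\Theta(j))};V(n)=0\mid V(j)=v\big]
=f(j)^v\prod_{l=j+1}^nG_l(f(l);\lambda),
\]
where $f(n)=0$ and $f_i(l)=F_l^{(i)}(f(l+1);\lambda)$. This function is entire
in $\lambda$. On the disc considered above, all $f(l)$ lie in $\cD^m$. So for
$v=0$ and $v=z$ the function is bounded there by $2$. By Cauchy's estimate its
$k$th derivative at $\ii t$ is at most $K_k(L^{60}/\min(t,1))^k$.

Let $U$ be the upper triangular matrix of these functions for $v=0$ and
$1\le j\le n\le L$. Let $u$ be the row of these functions for $v=z$, $j=0$ and
$1\le n\le L$. Decomposing at the first visit to $0$ gives
\[
\big(\EH[e^{-\lambda\Theta};\Upsilon=n]\big)_{n\le L}=uU^{-1}.
\]
In the same way, $I-U^{-1}$ is the matrix of transforms of first returns from
$0$ to $0$. Hence at $\lambda=\ii t$ the absolute row sums of $U^{-1}$ are at
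most $2$. Differentiate $uU^{-1}$ and average over good environments. It
follows that the characteristic function $\phi_y$ of $\mu_y$ satisfies
\begin{equation}\label{der}
|\phi_y^{(k)}(t)|\le K_k\big(L^{62}/\min(|t|,1)\big)^k,\qquad k\ge0,
\end{equation}
for all $t\ne0$ under B1, and for $0<|t|\le\pi$ under B2.

\emph{Inversion.} Put $h=yL^{-63}$. Let $\omega$ be a Schwartz function whose
Fourier transform $\hat\omega$ has compact support and equals $1$ near $0$, and
let $\omega_h(x)=h^{-1}\omega(x/h)$. We claim that, uniformly in
$x\in[y/2,3y]$,
\begin{equation}\label{low}
\E\,\omega_h(x-\Theta)=-T_N'(x)+O(y^{-N}).
\end{equation}
Indeed, a smooth cutoff to $\Theta/y\in[1/4,4]$ has a negligible effect. The
resulting test function in (\ref{smooth}) has $C^k$-norm
$O(L^{63(k+1)}/y)$, which is bounded if $\varepsilon$ is small. Finally,
$\omega$ has integral $1$ and vanishing moments of all positive integer orders.
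So by Taylor's formula the integral in (\ref{smooth}) differs negligibly from
$T_N'(x)$.

Under B2, let $y$ be an integer. In the Fourier inversion formula for
$\mu_y(\{y\})$, split the integrand by the factors $\hat\omega(ht)$ and
$1-\hat\omega(ht)$. The first part equals (\ref{low}) at $x=y$, up to a
negligible error. By (\ref{der}), each integration by parts in the second part
gains a factor $1/L$, and there are no boundary terms by periodicity. Thus
$\PP(\Theta=y)=-T_N'(y)+O(y^{-N})$.

Under B1, first convolve $\mu_y$ with a smooth probability density supported in
$[-y^{-N},y^{-N}]$, obtained by rescaling a fixed one. The Fourier integral then
converges, at the cost of a factor $O(y^N)$ which further integrations by parts
absorb. The same argument shows that the convolution has density
$-T_N'(x)+O(y^{-N})$ on $[y/2,3y]$. Comparing slightly larger and slightly
smaller intervals gives
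\[
\PP(y<\Theta\le2y)=T_N(y)-T_N(2y)+O(y^{1-N}).
\]
For $N>1$ we sum this over $y,2y,4y,\dots$. In both cases $N$ is arbitrary, and
taking it larger gives the stated error terms. This proves the theorem.

\medskip
\textbf{Proof of Theorem \ref{Tsecond}}. For $0<\sigma<\kappa$ put
\[
Y_s(v,\theta)=\E(\theta+v\Xi)^s=R^s+\sum_{n\ge0}\cL^n(\cL R^s-R^s).
\]
The outer term $\cL R^s-R^s$ has exponents $1,2,\dots$. By Lemma \ref{Louter},
$Y_s$ continues meromorphically, with poles only in $\cZ_++\mathbb N_0$. In
particular it is regular at $2\kappa$. For $0<\sigma<\kappa$, Theorem
\ref{Tknown} and dominated convergence give, as $v\to0$ along a ray,
\begin{gather*}
Y_s(v,1)-1=s\int_0^\infty(1+x)^{s-1}\PP(v\Xi>x)\,dx\sim B(s)\ell(v),\\
B(s)=\frac{s\,\Gamma(1-\kappa)\Gamma(\kappa-s)}{\Gamma(1-s)} .
\end{gather*}
This identifies the first term of the series in Lemma \ref{Louter}, for all $s$
by continuation. Hence $\ell$ is smooth. For small $\varepsilon>0$, the profile
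of $Y_s-R^s-B(s)R^{s-\kappa}\ell(v)$ is tame in $S_0^{\kappa+\varepsilon}$.

Put $e_s=\cT Y_s+d_s-Y_s$, with $d_s$ from (\ref{ds}). Apply Lemma
\ref{Ltaylor} with $J=1$ to
\[
\Psi(u,\pi)=Y_s(u,\theta+\pi)-R^s-B(s)R^{s-\kappa}\ell(u).
\]
It satisfies the hypothesis of that lemma after division by
$KR^\sigma(|v|/R)^{\kappa+\varepsilon}$. Using $\cL Y_s=Y_s$, $\cP\ell=\ell$,
$\kappa+\varepsilon\le1$ and (\ref{ds}), we obtain
\begin{equation}\label{es}
e_s=B(s)R^{s-\kappa}(\cT-I)\ell+O(R^{\sigma-\kappa-\varepsilon}).
\end{equation}
Here $(\cT-I)\ell$ is an inner profile with exponents
$\kappa-1,\kappa-2,\dots$, so it is bounded.

Summing the increments of $Y_s(V(n),\Theta(n))$ over the life period gives
\begin{equation}\label{MY}
M(s)=Y_s(z,0)+\cG e_s(z,0)
\end{equation}
for $0<\sigma<\kappa$. By (\ref{es}) and Lemma \ref{Lmom}, this identity
continues to $\sigma<2\kappa$. By Theorem \ref{Tknown}, the residues of $M$ and
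$Y_s$ at $\kappa$ are $-\kappa C_I(z)$ and $-\kappa\ell$. Taking residues in
(\ref{MY}) yields
\begin{equation}\label{CI}
C_I=\ell+\cG(\cT-I)\ell .
\end{equation}
By Lemma \ref{Linner}, $C_I-\ell=\gamma+h$ with a constant $\gamma$ and
$h=O(|v|^{-\varepsilon})$, after decreasing $\varepsilon$ if necessary. Thus
\[
(\cT-I)\ell=\gamma\PP_v(V(1)=0)+(I-\cT)h .
\]
For $\sigma>\kappa$, (\ref{ds}) and Lemma \ref{Ltaylor} with $J=0$ give
\begin{align*}
d_{s-\kappa}&=R^{s-\kappa}\PP_v(V(1)=0)+O(R^{\sigma-\kappa-1}),\\
(I-\cT)(R^{s-\kappa}h)&=R^{s-\kappa}(I-\cT)h
+O(R^{\sigma-\kappa-1}|v|^{1-\varepsilon}).
\end{align*}
Insert these relations into (\ref{es}) and (\ref{MY}), and note that
$\cG d_{s-\kappa}(z,0)=M(s-\kappa)$. For $\kappa<\sigma<2\kappa$ we get
\[
M(s)=\gamma B(s)M(s-\kappa)+Y_s(z,0)+B(s)|z|^{s-\kappa}h(z)+\cG r_s(z,0),
\]
where $r_s=O(R^{\sigma-\kappa-\varepsilon})$ has no pole at $2\kappa$. By Lemma
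\ref{Lmom}, the last three terms are regular at $2\kappa$. Hence
\[
Q_{2\kappa}=\tfrac12\gamma B(2\kappa)C_I(z)
=-\gamma C_I(z)\frac{\Gamma(1-\kappa)^2}{\Gamma(1-2\kappa)} .
\]

Now let $\eta\equiv0$. The function
$\kappa\ell(v)=\lim_{s\uparrow\kappa}(\kappa-s)\E(v\Xi)^s$ is concave. Put
$q=\PH(V(1)=0)$. Jensen's inequality, conditionally on $V(1)\ne0$, gives
\[
\EH\ell(V(1))\le(1-q)^{1-\kappa}\ell(vA)\le(1-(1-\kappa)q)\ell(vA).
\]
Therefore $(I-\cT)\ell\ge c\,\E_v[D_0^{-\kappa};V(1)=0]$. By (\ref{CI}),
\[
\ell(v)-C_I(v)\ge c\,\E_vD_{\Upsilon-1}^{-\kappa}
\ge c\,(\E_vD_{\Upsilon-1})^{-\kappa}.
\]
The function $\E_vD_{\Upsilon-1}$ is the image under $\cG$ of the negligible
function $\E_v[D_0;V(1)=0]$. It is bounded by Lemma \ref{Linner}. Hence
$\gamma<0$. This proves the theorem.

\section{Polling systems}\label{Spoll}

We consider the gated system of \cite{V2} without feedback. One server visits
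$m$ stations cyclically and serves at each of them the customers present on its
arrival. At the start of each cycle a new independent copy of a random tuple
$(t_i,t_i',\varepsilon_{ij},\varepsilon_{ij}')$ is drawn. A service at station
$i$ lasts $t_i\tau$, and the switch-over from $i$ lasts $t_i'\tau'$. Here
$\tau$ and $\tau'$ are drawn independently each time from fixed laws with mean
one and finite moments of all orders. Customers join station $j$ in a Poisson
flow, at rate $\varepsilon_{ij}$ during service at $i$ and at rate
$\varepsilon'_{ij}$ during the switch-over from $i$.

The queue lengths at the starts of cycles, with elapsed time as the final
product, form a process of the kind defined in Section \ref{Smodel}; see
\cite{Res,V2}. Its mean matrix is $A=(I-U)^{-1}U'$, where $U$ is the strictly
upper triangular part of $(t_i\varepsilon_{ij})$ and $U'$ is the remaining
part.

Start with one customer at station $1$. The generalized busy period $\Theta$
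ends when the system is first empty at the end of a cycle. The ordinary busy
period $\Theta_P$ ends as soon as the system is empty. Under the conditions of
its main theorem, \cite{V2} gives the bounds
\begin{equation}\label{two}
cy^{-\kappa}\le\PP(\Theta_P>y)\le Ky^{-\kappa}\qquad\text{for large }y.
\end{equation}

\begin{theorem}
Suppose that all the parameters lie in a fixed compact subset of $(0,\infty)$,
and that the matrix $(t_i\varepsilon_{ij})$ and the variable $\tau$ have
densities. Suppose also that $\varrho(\kappa)=1$ and $\varrho<1$ on
$(0,\kappa)$ for some $\kappa>0$. Then
$\PP(\Theta>y)=T_N(y)+o(y^{-N})$ for every $N$. The conclusions of Theorem
\ref{Tmain} hold for $\Theta_P$, with its own coefficients. In particular,
there are $C_P\in(0,\infty)$ and $\delta>0$ such that
\[
\PP(\Theta_P>y)=C_Py^{-\kappa}+O(y^{-\kappa-\delta}).
\]
\end{theorem}

\textbf{Proof}. The entries of $A$ and $C$ are bounded above and away from
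zero. One cycle involves at most $m$ nested compound Poisson sums per customer
or switch-over, so A1 holds. A cycle without arrivals has positive probability,
which gives A2. The factorization $A=(I-U)^{-1}U'$ is unique, and its factors
are rational functions of $A$. So $A$ has a density, and A3 holds.

The measure $\PH(\varphi_i\in\cdot\,,\xi_i=0)$ dominates the part corresponding
to no arrivals during the service. The densities of these parts are nonzero and
form a compact subset of $L^1$. By the Riemann--Lebesgue lemma and compactness,
B1 holds with a constant $D^*$. Theorem \ref{Tpoint} gives the first assertion.

For $\Theta_P$, modify the step $W$ on the event that the system empties during
the cycle. On this event put the new population equal to $0$, and count only
the time elapsed before the system empties. The modified step is dominated by
$W$, so Lemma \ref{Lmom} holds for the modified $\cT$. On the event in question
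the initial customers have no children, so its probability is negligible as
$|v|\to\infty$. Therefore Lemma \ref{Ltaylor} holds with the same $\cL_i$, and
(\ref{ds}) holds for the modified step. In Lemma \ref{Linner} the function $r$,
still defined through the unmodified process, remains negligible.

The proof of Theorem \ref{Tmain} uses the step in no other way. At its end,
(\ref{two}) replaces Theorem \ref{Tknown} and forces $Q_\kappa$ to be a
positive constant. This proves the theorem.

\end{document}
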